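\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tO}{\widetilde O}
\begin{document}
\title{Exact $p$-values of scan statistics in time nearly linear in the total count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_V$ be a multinomial vector with $n$ cells and total count $N$.
Kuriki, Takahashi and Hara evaluate $E\bigl[\prod_i\chi_i(X_{B_i})\bigr]$, and with it the exact $p$-value of a scan statistic, by $O(N^{\deg})$ summations, where $\deg$ grows with the cliques of a chordal extension.
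We show that for the $p$-value the exponent of $N$ need not depend on the scan windows.
For any $M$ windows that cover each cell at most $d$ times, $O((4d)^{2\mu}nN)$ arithmetic operations suffice, where $\mu=\min(n,M)$.
At the price of a larger constant and logarithmic factors, $N$ can be replaced by $N^{1/2}$, and the bit complexity is nearly linear in $N$.
The exponential dependence on $\mu$ is unavoidable under the exponential time hypothesis.
The method extends a deformation recurrence of Harvey from single coefficients to distribution functions.
For arbitrary functions $\chi_i$, we express the optimal exponent as the maximum of local exponents attached to the cliques.
It never exceeds $\deg$, and for temporal windows of length $L$ it is exactly $L+\omega-2$ instead of $L+1$, where $\omega$ is the exponent of matrix multiplication.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

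Let $V=\{1,\ldots,n\}$ be a set of districts, and let
\[
 X_V=(X_v)_{v\in V}\sim\mathrm{Mult}(N;p_V),\qquad N\ge1,\quad p_v>0,
\]
be the numbers of events in them.
For a vector $x$, we write $x_Z$ for the subvector indexed by $Z$ and $|x|$ for the sum of the entries.
We study the cost of computing exactly the expectation
\begin{equation}
\label{expectation}
 E\Bigl[{\prod}_{i=1}^m\chi_i(X_{B_i})\Bigr],\qquad B_i\subset V,
\end{equation}
and, above all, its special case
\begin{equation}
\label{scan}
 P\bigl(|X_{Z_j}|\le c_j,\ j=1,\ldots,M\bigr),
\end{equation}
where the $Z_j$ are nonempty subsets of $V$ and the $c_j$ are integers with $0\le c_j\le N$.

The probability (\ref{scan}) arises in the detection of disease clusters.
The $Z_j$ are the scan windows.
Given $N$, the likelihood ratio statistic of \cite{Kulldorff97} for $Z_j$ is a nondecreasing function of $|X_{Z_j}|$.
Let $c_j$ be the largest count at which this statistic is below the observed maximum over all windows; it is found by bisection.
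The multiplicity-adjusted $p$-value is then one minus (\ref{scan}), or is one if some $c_j$ does not exist.

\cite{KTH15} enlarge the windows to sets $B_1,\ldots,B_m$ with the running intersection property, and sum recursively along a tree on these sets.
Their Theorems 2.1 and 2.2 evaluate (\ref{expectation}) by $O(N^{\deg})$ summations, with
\begin{equation}
\label{deg}
 \deg=\max_{1\le i\le m}\bigl(|B_i|+\delta_i-1\bigr),
\end{equation}
where $\delta_i$ is the number of neighbors of $B_i$ in the tree.
This exponent is $n-1$ when every two districts share a window.
It is $8$ in their spatial data analysis, where it forced the use of a Bonferroni bound.

We improve this result in two ways.
The main one removes the dependence of the exponent on the windows.
Put
\begin{equation}
\label{dmu}
 d=\max_{v\in V}\#\{j\mid v\in Z_j\},\qquad \mu=\min(n,M),
\end{equation}
and let $\tO(\cdot)$ hide a fixed power of the logarithm of its argument.
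Theorem \ref{thm:main} evaluates (\ref{scan}), for every family of windows, every $p_V$ and all thresholds, in
\[
 O\bigl((4d)^{2\mu}nN\bigr)\qquad\text{or}\qquad (2d)^{O(\mu)}\,n\,\tO(N^{1/2})
\]
arithmetic operations, with absolute implied constants.
No Markov structure is required.
For rational $p_V$ the bit complexity is nearly linear in $N$, as is the length of the answer.

The second improvement keeps the $\chi_i$ arbitrary.
Theorem \ref{thm:optimal} characterizes the smallest possible exponent of $N$ for any fixed sequence $B_1,\ldots,B_m$ of maximal cliques.
Theorem \ref{thm:local} bounds it within an interval of length at most one, and evaluates it in cases that include the temporal scan.
These two theorems use no complexity hypothesis.

Our main tool comes from number theory.
\citet[Theorem 4.1]{Harvey15} computes selected coefficients of a large power of an arbitrary polynomial by deforming a power of $x_0^d+\cdots+x_r^d$ into it, and accelerates the recurrence by fast matrix products.
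The probability (\ref{scan}) is a sum of up to $(N+1)^M$ such coefficients.
Our contribution to the recurrence is to close it on the cumulative sums themselves.
The other ingredient is an inclusion--exclusion formula of the type found by \cite{Naiman-Wynn97}; see also \cite{KMH11}.

Recurrences of another kind have been used for equality constraints.
\cite{Sontag-Zeilberger10} observed that, for a fixed system of linear equations, Wilf--Zeilberger theory gives Poisson probabilities in linear time once the recurrences are known.
They do not bound the cost of finding the recurrences, and treat vanishing leading coefficients only in a remark.
\cite{Tachibana18} use explicit recurrences for two-way tables.
Among recent results, \cite{Abraham26} treats separable statistics and statistics of ordered categories, and \cite{Dadush26} count solutions of integer programs without multinomial weights.
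We know of no earlier bound for (\ref{scan}) with general windows that is linear in $N$ and singly exponential in $n$ for bounded $d$.
For (\ref{expectation}), the exponent $\max_i|B_i|+1$ follows from standard generating function methods, and we do not claim it as new; see \cite{Levin81}, \cite{Tarlow12} and \cite{Bauer-Nakajima19} for related treatments of a global sum.

Section \ref{sec:recursive} derives the recurrence and counts its operations.
Section \ref{sec:reduction} reduces the number of windows, proves the main theorem, and gives lower bounds.
Section \ref{sec:arbitrary} treats arbitrary functions.
Section \ref{sec:examples} compares the bounds on examples, and Section \ref{sec:summary} collects their limitations.

\section{Recursive computation of scan probabilities}
\label{sec:recursive}

In this section there are $r\ge1$ windows $Z_1,\ldots,Z_r$, and $d\ge1$ is any integer such that no district lies in more than $d$ of them.
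We write $[y^c]f$ for the coefficient of $y^c$ in a formal power series $f$.

\subsection{The case of one window}

Let $r=d=1$, $c=c_1$ and $p=\sum_{v\in Z_1}p_v$.
The desired probability is $[y^c]F^N/(1-y)$, where $F=1-p+py$.
We start from the $N$th power of $G=1+y$, and exchange its factors for $F$ one at a time.
With $H_s=F^sG^{N-s}$, consider the three numbers
\[
 \ell_s(0)=[y^c]\frac{H_s}{1-y},\qquad \ell_s(1)=[y^c]H_s,\qquad \ell_s(2)=[y^c]\,yH_s .
\]
The identity $GH_{s+1}=FH_s$ and its derivative give, for $0\le s<N$,
\begin{align*}
 (N-s)\,\ell_{s+1}(2)&=c(1-p)\,\ell_s(1)+(c-s-1)p\,\ell_s(2),\\
 \ell_{s+1}(1)&=(1-p)\,\ell_s(1)+p\,\ell_s(2)-\ell_{s+1}(2),\\
 2\,\ell_{s+1}(0)&=\ell_s(0)-p\,\ell_s(1)+\ell_{s+1}(1).
\end{align*}
For example, $N=2$, $c=1$, $p=1/3$ yield the triples $(3,2,1)$, $(\frac53,1,\frac23)$, $(\frac89,\frac49,\frac49)$, and the probability is $8/9$.

The table has a fixed size, and no divisor depends on $p$ or $c$.
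Both features persist for any number of windows, however they overlap.

\subsection{The case of general $r$}

Let $a_v=(a_{v1},\ldots,a_{vr})$, where $a_{vj}=1$ if $v\in Z_j$ and $a_{vj}=0$ otherwise, so that $|a_v|\le d$.
For $y=(y_1,\ldots,y_r)$ and $c=(c_1,\ldots,c_r)$, put
\[
 F=\sum_{v\in V}p_vy^{a_v},\qquad G=1+\sum_{j=1}^ry_j^d,\qquad H_s=F^sG^{N-s},
\]
and define the linear functionals
\[
 \cL_s(\phi)=[y^c]\,\phi H_s,\qquad s=0,\ldots,N.
\]
We apply them to the series
\[
 \phi_t=\prod_{j\in J(t)}\frac1{1-y_j}\prod_{j\notin J(t)}y_j^{t_j-1},
 \qquad J(t)=\{j\mid t_j=0\},\quad t\in\Z_{\ge0}^r .
\]
Since $F^N$ is the generating function of the window totals, (\ref{scan}) with $M=r$ equals $\cL_N(\phi_0)$.

Let $\ee_j$ be the $j$th unit vector.
For $l\ge1$,
\begin{equation}
\label{shift}
 y_j^l\phi_t=
 \begin{cases}
 \phi_{t+l\ee_j} & (t_j\ge1),\\
 \phi_t-\sum_{h=1}^l\phi_{t+h\ee_j} & (t_j=0).
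 \end{cases}
\end{equation}
Thus $y^a\phi_t$ is a combination, with coefficients $0,\pm1$, of the $\phi_{t'}$ with $|t'|\le|t|+|a|$.
The table at stage $s$ is
\[
 \ell_s=\bigl(\cL_s(\phi_t)\bigr)_{t\in\cT},\qquad \cT=\{t\in\Z_{\ge0}^r\mid |t|\le(r+1)d\}.
\]
Its size is
\begin{equation}
\label{D}
 D=\binom{(r+1)d+r}{r}=\frac1{d+1}\binom{(r+1)(d+1)}{r+1}\le e^{r+1}(d+1)^r .
\end{equation}

\begin{theorem}
\label{thm:recursive}
Let $0\le s<N$ and $t\in\cT$.

(i) If $t_j>d$ for some $j$, then, with $u=t-d\ee_j$,
\begin{equation}
\label{rec1}
 d(N-s)\,\cL_{s+1}(\phi_t)=\sum_{v\in V}p_v\bigl\{c_j-u_j+1-(s+1)a_{vj}\bigr\}\,\cL_s(y^{a_v}\phi_u).
\end{equation}

(ii) If $t_j\le d$ for all $j$, then
\begin{align}
 (1+|J(t)|)\,\cL_{s+1}(\phi_t)
 ={}&\sum_{v\in V}p_v\cL_s(y^{a_v}\phi_t)-\sum_{j\notin J(t)}\cL_{s+1}(\phi_{t+d\ee_j})\nonumber\\
 &+\sum_{j\in J(t)}\sum_{h=1}^d\cL_{s+1}(\phi_{t+h\ee_j}).
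\label{rec2}
\end{align}
Applied in decreasing order of $|t|$, these formulas determine $\ell_{s+1}$ from $\ell_s$.
\end{theorem}

\begin{proof}
Note first that $F^{s+1}G^{N-s}=FH_s=GH_{s+1}$.

(i) This is the step taken from \cite{Harvey15}.
Let $\theta_j=y_j\,\partial/\partial y_j$.
Since $u_j\ge1$, we have $\theta_j\phi_u=(u_j-1)\phi_u$ and $y_j^d\phi_u=\phi_t$.
Also $\theta_jG=dy_j^d$.
The product rule gives
\[
 \theta_j\bigl(\phi_uF^{s+1}G^{N-s}\bigr)
 =(u_j-1)\phi_uFH_s+(s+1)\phi_u(\theta_jF)H_s+d(N-s)\phi_tH_{s+1}.
\]
The coefficient of $y^c$ on the left is $c_j\cL_s(F\phi_u)$.
Substituting $\theta_jF=\sum_vp_va_{vj}y^{a_v}$ yields (\ref{rec1}).

(ii) We have $\cL_{s+1}(G\phi_t)=\cL_s(F\phi_t)$, and (\ref{shift}) gives
\[
 G\phi_t=(1+|J(t)|)\phi_t+\sum_{j\notin J(t)}\phi_{t+d\ee_j}-\sum_{j\in J(t)}\sum_{h=1}^d\phi_{t+h\ee_j}.
\]
This proves (\ref{rec2}).

It remains to check that the formulas stay inside the table.
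In (i) we have $|u|\le rd$, and in (ii) we have $|t|\le rd$.
By (\ref{shift}) and $|a_v|\le d$, each value of $\cL_s$ that occurs is a combination of entries of $\ell_s$.
The values of $\cL_{s+1}$ on the right of (\ref{rec2}) have indices $t'$ with $|t|<|t'|\le(r+1)d$, so they have already been computed.
The factors $d(N-s)$ and $1+|J(t)|$ are positive.
\end{proof}

\subsection{Initial values}

The entries of $\ell_0$ are coefficient sums of $G^N$, in which the variables separate.
Put $q_j=\lfloor c_j/d\rfloor$ and $E_q(z)=\sum_{k=0}^qz^k/k!$.
For $J\subset\{1,\ldots,r\}$, define
\[
 W_J(z)=e^z\prod_{j\in J}E_{q_j}(z)\prod_{j\notin J}\frac{z^{q_j}}{q_j!},\qquad
 w_J(l)=[z^l]W_J,\qquad Q_J=\sum_{j\notin J}q_j ,
\]
with $w_J(-1)=0$.

\begin{proposition}
\label{prop:initial}
Let $t\in\cT$, $J=J(t)$, and $\kappa_j=(c_j-t_j+1)/d$ for $j\notin J$.
If some $\kappa_j$ is not a nonnegative integer, then $\cL_0(\phi_t)=0$.
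Otherwise,
\begin{equation}
\label{initial}
 \cL_0(\phi_t)=N!\,\Bigl(\prod_{j\notin J}\frac{q_j!}{\kappa_j!}\Bigr)\,w_J(N+\Delta),
 \qquad \Delta=\sum_{j\notin J}(q_j-\kappa_j),
\end{equation}
and $0\le\Delta\le r+1$.
For every $J$ and $l\ge0$,
\begin{equation}
\label{wrec}
 (l-Q_J)\,w_J(l)=(1+|J|)\,w_J(l-1)-\sum_{j\in J}w_{J\setminus\{j\}}(l-1),
\end{equation}
and $w_J(Q_J)=\prod_{j\notin J}1/q_j!$.
\end{proposition}

\begin{proof}
We have $G^N=N!\,[z^N]\,e^z\prod_j\exp(zy_j^d)$.
For $j\in J$, the coefficient of $y_j^{c_j}$ in $\exp(zy_j^d)/(1-y_j)$ is $E_{q_j}(z)$.
For $j\notin J$, the coefficient of $y_j^{c_j}$ in $y_j^{t_j-1}\exp(zy_j^d)$ is $z^{\kappa_j}/\kappa_j!$ if $\kappa_j$ is a nonnegative integer, and zero otherwise.
This gives (\ref{initial}).
The bound on $\Delta$ follows from $0\le q_j-\kappa_j\le(t_j-1)/d$ and $|t|\le(r+1)d$.

From $E_q'=E_q-z^q/q!$ we obtain
\[
 zW_J'=Q_JW_J+(1+|J|)zW_J-z\sum_{j\in J}W_{J\setminus\{j\}},
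\]
which is (\ref{wrec}).
Finally, the lowest term of $W_J$ is $z^{Q_J}\prod_{j\notin J}1/q_j!$.
\end{proof}

Thus (\ref{wrec}) determines $w_J(l)$ except at $l=Q_J$, where its value is known.

\subsection{The number of operations}

We use two standard facts on a product $A(l)\cdots A(1)$ of $D\times D$ matrices.
\begin{itemize}
\item[(P1)] If the entries of $A(s)$ are polynomials in $s$ of degree at most $D$, the product can be computed in $D^{O(1)}\tO(l^{1/2})$ arithmetic operations \citep{Chudnovsky88,BGS07}.
One multiplies $\lfloor l^{1/2}\rfloor$ consecutive factors with $s$ as an indeterminate, and applies fast multipoint evaluation.
\item[(P2)] If the factors are integer matrices with entries of at most $\beta$ bits, the product can be computed in $D^{O(1)}\tO(l\beta)$ bit operations.
One multiplies along a balanced binary tree, using fast integer arithmetic \citep{GG13}.
\end{itemize}
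With $1\times1$ matrices, these also cover factorials and powers.

\begin{theorem}
\label{thm:cost}
For $r$ windows, the probability (\ref{scan}) can be computed

(a) in $O((n+r)dDN)$ arithmetic operations;

(b) in $nD^{O(1)}\tO(N^{1/2})$ arithmetic operations;

(c) in $nD^{O(1)}\tO(N\log\Lambda)$ bit operations, if the $p_v$ are rational with common denominator $\Lambda\ge2$.
\end{theorem}

\begin{proof}
We use $d\le D$, and $r2^r=O(D)$, which follows from $D\ge\binom{2r+1}{r}$.

(a) For fixed $v$, the numbers $\cL_s(y^{a_v}\phi_u)$, $|u|\le rd$, are obtained from $\ell_s$ by at most $d$ passes of (\ref{shift}) with $l=1$.
Each pass costs $O(D)$.
After this, an instance of (\ref{rec1}) or (\ref{rec2}) costs $O(n+rd)$.
One stage therefore costs $O((n+r)dD)$, and there are $N$ stages.
The factorials up to $N$, the values $w_J(l)$ for $l\le N+r+1$, and (\ref{initial}) cost $O(r2^r(N+r)+rD)$, which is within the bound.

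(b) Multiply (\ref{rec2}) by $N-s$.
Theorem \ref{thm:recursive} then takes the form
\[
 (N-s)\,U\ell_{s+1}=(A_0+sA_1)\ell_s ,
\]
where $U,A_0,A_1$ do not depend on $s$.
The matrix $U$ is triangular, its diagonal entries lie in $\{d\}\cup\{1,\ldots,r+1\}$, and its other entries are $0,\pm1$.
The entries of $A_0$ and $A_1$ are combinations of the $p_v$ with integer coefficients of size $O(N+rd)$.
With $A(s)=\mathrm{adj}(U)(A_0+sA_1)$, whose coefficients cost $nD^{O(1)}$ operations to form,
\begin{equation}
\label{product}
 \ell_N=\frac{A(N-1)\cdots A(0)}{N!\,(\det U)^N}\,\ell_0 .
\end{equation}
Fact (P1) applies to this product.

For $\ell_0$, cut the range $0\le l\le N$ at the values $Q_J$, of which there are at most $2^r$.
Between two cuts, (\ref{wrec}) multiplies the vector $(w_J(l-1))_J$ by a polynomial matrix and divides it by $\prod_J(l-Q_J)$.
The size and the degrees are at most $2^r\le D$, so (P1) applies to the numerator and the denominator.
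The steps at the cuts, and the last $r+1$ steps, are taken singly.
Besides these products, Proposition \ref{prop:initial} needs only $N!$, the $q_j!$, and products of at most $r+1$ integers.

(c) Follow (b), using (P2) in place of (P1).
The matrices $\Lambda A(s)$ and the matrices used for (\ref{wrec}) are integral.
Their entries, and the scalar divisors, have $D^{O(1)}\log(N\Lambda)$ bits.
Keep the current vector as an integer vector with one unreduced denominator.
It is updated $D^{O(1)}$ times, and each update adds at most $D^{O(1)}N\log(N\Lambda)$ bits to its entries and denominator.
One final exact division gives the integer $\Lambda^N\cL_N(\phi_0)$.
\end{proof}

\section{Reduction of the number of windows}
\label{sec:reduction}

The table size $D$ is exponential in the number of windows, which in practice exceeds $n$.
We now show that only subfamilies of fewer than $n$ windows are needed.
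Let
\[
 \Omega=\{x\in\Z_{\ge0}^V\mid|x|=N\}.
\]
Let $\eta_j$ be the indicator of $|x_{Z_j}|\le c_j$ on $\Omega$, and put $\eta_J=\prod_{j\in J}\eta_j$.
Formulas like the next one are known from \cite{Naiman-Wynn97}.
We give a short construction, based on the relations among half-space indicators of \cite{VG87}, in order to bound its cost.

\begin{lemma}
\label{lem:reduction}
Let $K=\sum_{i=0}^{n-1}\binom Mi$.
In $O(MK2^n)$ arithmetic operations one can find integers $\alpha_J$, with $\sum_J|\alpha_J|\le2^{nM}$, such that
\begin{equation}
\label{tube}
 \eta_1\cdots\eta_M=\sum_{J\subset\{1,\ldots,M\},\ |J|\le n-1}\alpha_J\eta_J\qquad\text{on }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $|J|=n$, and put $h_j(x)=c_j+\frac12-|x_{Z_j}|$.
Then $h_j>0$ where $\eta_j=1$, and $h_j<0$ where $\eta_j=0$.
The indicator vectors of $V$ and of the $Z_j$, $j\in J$, are $n+1$ vectors in $\mathbb Q^n$.
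Gaussian elimination therefore gives numbers $\nu_j$, not all zero, such that $\sum_{j\in J}\nu_jh_j$ is constant on $\Omega$.
After a change of sign, this constant is nonpositive.
Hence at no point of $\Omega$ is $\nu_jh_j>0$ for all $j$ with $\nu_j\ne0$.
It follows that
\[
 \prod_{j\in J:\,\nu_j\ge0}\eta_j\prod_{j\in J:\,\nu_j<0}(1-\eta_j)=0\qquad\text{on }\Omega .
\]
Expanding, we write $\eta_J$ as a signed sum of fewer than $2^n$ terms $\eta_{J'}$ with $J'\subsetneq J$.

Now start from the constant $1$ and multiply by $\eta_1,\ldots,\eta_M$ in turn.
After each multiplication, rewrite the monomials of degree $n$ as above and collect terms.
Each round handles at most $K$ monomials, at a cost of $O(n^3+2^n)=O(2^n)$ apiece.
It multiplies the sum of the absolute values of the coefficients by at most $2^n$.
\end{proof}

The complete procedure is as follows.

\begin{algorithm}\ %
\label{alg:main}
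\begin{itemize}
\item[Step 0.] If $M>n$, compute the expansion (\ref{tube}).
Otherwise use the single term $J=\{1,\ldots,M\}$ with $\alpha_J=1$.
\item[Step 1.] For each nonempty $J$ that occurs, form the table $\ell_0$ for the windows $Z_j$, $j\in J$, by Proposition \ref{prop:initial}.
Pass to $\ell_N$ by Theorem \ref{thm:recursive} or by (\ref{product}), and read off $E[\eta_J]=\cL_N(\phi_0)$.
\item[Step 2.] Return $\sum_J\alpha_JE[\eta_J]$, where $E[\eta_\emptyset]=1$.
\end{itemize}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $Z_1,\ldots,Z_M$ be arbitrary windows, and let $d$ and $\mu$ be as in (\ref{dmu}).
For every $p_V$ and all thresholds, Algorithm \ref{alg:main} computes (\ref{scan}) exactly.
It can be carried out

(a) in $O\bigl((4d)^{2\mu}nN\bigr)$ arithmetic operations;

(b) in $(2d)^{O(\mu)}\,n\,\tO(N^{1/2})$ arithmetic operations;

(c) in $(2d)^{O(\mu)}\,n\,\tO(N\log\Lambda)$ bit operations, if the $p_v$ are rational with common denominator $\Lambda\ge2$.

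\noindent All implied constants are absolute.
\end{theorem}

\begin{proof}
Correctness follows by taking expectations in (\ref{tube}).

If $M\le n$, apply Theorem \ref{thm:cost} with $r=M$.
By (\ref{D}), $dD\le e(2ed^2)^M\le e(4d)^{2M}$, which gives all three bounds.

Let $M>n$.
Since the windows are nonempty, $M\le nd$, and so $K\le(eM/n)^n\le(ed)^n$.
Step 0 costs $O(nd(2ed)^n)$ arithmetic operations, on numbers whose length is polynomial in $n$ and $d$.
Each of the at most $K$ subproblems has $r\le n-1$, hence
\[
 dD\le e^nd(d+1)^{n-1}\le(2ed)^n .
\]
By Theorem \ref{thm:cost}(a), their total cost is $O(n(2e^2d^2)^nN)$.
Since $2e^2<16$, this proves (a).
Parts (b) and (c) follow from Theorem \ref{thm:cost} because $KD^{O(1)}=(2d)^{O(n)}$.
\end{proof}

For fixed windows, (c) is optimal up to logarithmic factors.
Indeed, one window of probability $1/\Lambda$ with threshold zero gives $(1-1/\Lambda)^N$, whose reduced denominator has at least $N\log_2\Lambda$ bits.

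The other factor in (c) is $2^{O(n)}$ for bounded $d$, and it is always at most $2^{O(M\log M)}$ for $M\ge2$, since $d\le M$.
Neither order can be improved under the exponential time hypothesis (ETH), which states that 3-SAT with $k$ variables cannot be solved in time $O(2^{\epsilon k})$ for some $\epsilon>0$.

\begin{proposition}
\label{prop:eth}
Assume ETH, and let $p_v=1/n$.
Whether (\ref{scan}) is positive cannot be decided

(i) in time $2^{o(n)}N^{O(1)}$, even when $d\le3$;

(ii) in time $2^{o(M\log M)}(nN)^{O(1)}$.
\end{proposition}

\begin{proof}
(i) Under ETH, the independent set problem on $n$-vertex graphs of maximum degree three cannot be solved in time $2^{o(n)}$ \citep{JS99,IPZ01}.
Remove isolated vertices, take the edges as windows, and set $c_j=1$.
The points of $\Omega$ that satisfy all constraints are exactly the indicators of the independent sets of size $N$, and only $N\le n$ is relevant.

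(ii) By \citet[Theorem 1]{KPW18}, ETH excludes time $2^{o(k\log k)}$ for deciding whether $Ax=b$ has a nonnegative integer solution, where $A\in\{0,1\}^{k\times l}$, $b\in\Z_{\ge0}^k$, and $l,\|b\|_\infty=O(k\log k)$.
We may assume that $b\ne0$ and that $A$ has no zero row or column.
Then every solution satisfies $|x|\le|b|$.
Put $N=|b|$, and take one district for each column and one extra district.
For row $j$, take two windows: the support of the row with threshold $b_j$, and its complement in $V$ with threshold $N-b_j$.
On $\Omega$, these two constraints together say $(Ax)_j=b_j$.
Thus (\ref{scan}) is positive exactly when the system is solvable.
Here $M\le2k$, and $n$ and $N$ are polynomial in $k$.
\end{proof}

\section{Conditional expectations of arbitrary functions}
\label{sec:arbitrary}

We return to (\ref{expectation}), with each $\chi_i$ given as a table.
In this section the sets $B_i$ are fixed, and implied constants may depend on them.

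\subsection{The optimal exponent}

\begin{definition}
The sequence $\cB=(B_1,\ldots,B_m)$ has the running intersection property if every $i<m$ admits an index $k(i)>i$ with $B_i\cap\bigcup_{j>i}B_j\subset B_{k(i)}$.
\end{definition}

Assume this property and $V=\bigcup_iB_i$.
Assume also that $m\ge2$ and that no $B_i$ contains another, as is the case for the maximal cliques of a chordal graph that is not complete.
Put $C_i=B_i\cap B_{k(i)}$, $C_m=\emptyset$ and $R_i=B_i\setminus C_i$.
The edges $\{i,k(i)\}$ form a tree, and we write $i\sim j$ for adjacency in it.

If $v\in B_i$ and $i$ is not the largest such index, then $v\in B_{k(i)}$.
So the sets containing $v$ form a subtree.
This has three consequences.
\begin{itemize}
\item[(T1)] The $R_i$ partition $V$.
\item[(T2)] A subset of $B_i$ that lies in some $B_j$, $j\ne i$, lies in some $B_j$ with $j\sim i$.
\item[(T3)] If $j$ and $j'$ are distinct neighbors of $i$, then $B_j\cap B_{j'}\subset B_i$.
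\end{itemize}

Put $f_i(x_{B_i})=\chi_i(x_{B_i})\prod_{v\in R_i}p_v^{x_v}/x_v!$ for $|x_{B_i}|\le N$, and $f_i=0$ otherwise.
By (T1), the expectation (\ref{expectation}) is $N!\,S_N$, where
\[
 S_N=\sum_{x\in\Omega}\prod_{i=1}^mf_i(x_{B_i}).
\]
We regard $S_N$ as a polynomial in the table entries.
Its complexity is the least number of additions, subtractions and multiplications that compute it from these entries and real constants.
Its \emph{exponent} $\gamma(\cB)$ is the infimum of the $\gamma$ for which the complexity is $O(N^\gamma)$.
A polynomial that depends on $k$ entries has complexity at least $k-1$.
Hence rescaling the entries, as in passing between $\chi_i$ and $f_i$, does not change the exponent.

We need the theorem of \cite{BS83}: all first partial derivatives of a polynomial can be computed together within a constant multiple of its complexity.

\begin{definition}
Call $B_i$ covered if each of its elements lies in some other $B_j$.
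If $B_i$ is not covered, put $\gamma_i=|B_i|$.
If it is covered, let $\gamma_i$ be the exponent, with respect to $q$, of
\begin{equation}
\label{local}
 \Phi_{i,q}=\sum_{z\in[q]}\ \sum_{x\in[q]^{B_i}}g(x)\prod_{j\sim i}g_j(z,x_{B_i\cap B_j}),
\end{equation}
where $[q]=\{0,\ldots,q-1\}$ and the entries of $g$ and the $g_j$ are indeterminates.
\end{definition}

In both cases $\gamma_i\ge|B_i|$, because $\Phi_{i,q}$ depends on all $q^{|B_i|}$ entries of $g$.
The next theorem says that conditioning on the total has exactly the effect of one extra variable $z$, shared by the neighbors of a covered set.

\begin{theorem}
\label{thm:optimal}
$\gamma(\cB)=\max_{1\le i\le m}\gamma_i$.
\end{theorem}

The lower bound uses the sets of \cite{Behrend46} to enforce several equalities by one sum, a device also used by \cite{ALW14}.

\begin{lemma}
\label{lem:behrend}
For fixed $h\ge2$, there are distinct integers $\beta_0,\ldots,\beta_{q-1}$ in $[0,Q]$, where $Q=q^{1+o(1)}$ is an integer, such that $\beta_{z_1}+\cdots+\beta_{z_{h-1}}=(h-1)\beta_{z_h}$ implies $z_1=\cdots=z_h$.
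\end{lemma}

\begin{proof}
Let $\kappa=\lceil\sqrt{\log q}\rceil+2$ and $w=\lceil(\kappa q)^{1/(\kappa-2)}\rceil$.
The squared norm takes at most $\kappa w^2$ values on $\{0,\ldots,w-1\}^\kappa$, so some $q$ of these vectors have equal norm.
Read them as integers in base $hw$.
They are below $Q=(hw)^\kappa=q^{1+o(1)}$.
No carries occur in the equation, so it says that one vector is the mean of $h-1$ vectors on the same sphere.
By strict convexity, all of them coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
We first prove the upper bound.
Let $q=nN+1$.
For $z\in[q]$ and $i=1,\ldots,m$, define
\begin{equation}
\label{message}
 \xi_i(z,x_{C_i})=\sum_{x_{R_i}}z^{|x_{R_i}|}f_i(x_{B_i})\prod_{j\in k^{-1}(i)}\xi_j(z,x_{C_j}),
\end{equation}
where all coordinates of $x$ range over $\{0,\ldots,N\}$ and $0^0=1$.
An element of $R_i$ occurs only in $B_i$ and in its descendants.
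Hence the distributive law and (T1) give
\[
 \xi_m(z)=\sum_{x\in\{0,\ldots,N\}^V}z^{|x|}\prod_{i=1}^mf_i(x_{B_i}).
\]
This is a polynomial in $z$ of degree less than $q$, and its coefficient of $z^N$ is $S_N$.
By interpolation, $S_N=\sum_{z\in[q]}\rho_z\xi_m(z)$ for constants $\rho_z$.
It suffices to perform step $i$ in $O(N^{\gamma_i+\epsilon})$ operations for each $\epsilon>0$.

Suppose that $u\in B_i$ lies in no other set.
Then $u\in R_i$, and no $\xi_j$ in (\ref{message}) depends on $x_u$.
For each value of $x_{B_i\setminus\{u\}}$, evaluate $\sum_{x_u}f_i(x_{B_i})z^{x_u}$ at all $z\in[q]$.
Fast multipoint evaluation does this in $\tO(N)$ operations \citep[Chapter 10]{GG13}.
The remaining sums run over $z$ and $x_{B_i\setminus\{u\}}$.
The cost is $\tO(N^{|B_i|})$ in all.

Suppose that $B_i$ is covered.
By (T2), each $v\in R_i$ lies in $C_j$ for some $j\in k^{-1}(i)$.
Absorb $z^{x_v}$ into one such table $\xi_j$.
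Since $|C_j|<|B_i|$, this costs $O(N^{|B_i|})$.
Let the $g_j$ be the resulting tables, let $g=f_i$, and extend them by zeros.
If $i<m$, then
\[
 \xi_i(z,x_{C_i})=\frac{\partial\Phi_{i,q}}{\partial g_{k(i)}(z,x_{C_i})},
\]
so the Baur--Strassen theorem gives the whole table in $O(N^{\gamma_i+\epsilon})$ operations.
If $i=m$, absorb $\rho_z$ into one $g_j$ as well.
Then $S_N=\Phi_{m,q}$.

We turn to the lower bound.
Since $B_i\ne V$, the polynomial $S_N$ depends on all $\binom{N+|B_i|}{|B_i|}$ entries of $f_i$ with $|x_{B_i}|\le N$.
Thus $\gamma(\cB)\ge|B_i|$, which settles the sets that are not covered.

Let $B_i$ be covered, with neighbors $j_1,\ldots,j_h$, and let $b=|B_i|$.
The sets $B_{j_l}$ cover $B_i$ and none contains it, so $h\ge2$.
Partition $B_i$ into possibly empty sets $I_l\subset B_i\cap B_{j_l}$.
Choose $v_l\in B_{j_l}\setminus B_i$; these elements are distinct by (T3).
Now let $q$ be arbitrary.
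With the integers of Lemma \ref{lem:behrend}, put $N=h(bq+Q)$ and
\[
 \sigma_l(z)=bq+\beta_z\quad(l<h),\qquad \sigma_h(z)=N-(h-1)(bq+\beta_z).
\]
Each $\sigma_l$ is injective and at least $bq$.
Moreover, $\sum_l\sigma_l(z_l)=N$ holds exactly when $z_1=\cdots=z_h$.

Make the following substitutions in $S_N$.
Let $f_i=g$ on $[q]^{B_i}$, and $f_i=0$ elsewhere.
Let
\[
 f_{j_l}(x_{B_{j_l}})=g_{j_l}(z,x_{B_i\cap B_{j_l}})
\]
if $x_{B_i\cap B_{j_l}}$ has entries in $[q]$ and $x_{v_l}+|x_{I_l}|=\sigma_l(z)$ for some $z\in[q]$, and let $f_{j_l}=0$ otherwise.
Let all remaining tables be $1$.
Finally, in every table, replace by zero each entry that has a positive coordinate outside $B_i\cup\{v_1,\ldots,v_h\}$.

The vectors $x\in\Z_{\ge0}^V$ that satisfy all these support conditions correspond bijectively to the choices of $x_{B_i}\in[q]^{B_i}$ and $z_1,\ldots,z_h\in[q]$, through $x_{v_l}=\sigma_l(z_l)-|x_{I_l}|\ge0$.
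Their total is $|x|=\sum_l\sigma_l(z_l)$, so $x\in\Omega$ exactly when the $z_l$ coincide.
Hence $S_N$ becomes $\Phi_{i,q}$.
The substitutions use no operations and $N=q^{1+o(1)}$, so $\gamma_i\le\gamma(\cB)$.
\end{proof}

\subsection{Values of the local exponents}

Let $\omega$ be the exponent of matrix multiplication.
It is known that $2\le\omega<2.372$ \citep{VXXZ24}, and a recent preprint gives $\omega\le9/4$ \citep{OpenAI26}.

\begin{theorem}
\label{thm:local}
Let $B_i$ be covered.

(i) $|B_i|\le\gamma_i\le|B_i|+1$.

(ii) If some two elements of $B_i$ lie together in no other set, then $\gamma_i\le|B_i|+\omega-2$.

(iii) If there are distinct $u,v\in B_i$ such that each of $B_i\setminus\{u\}$ and $B_i\setminus\{v\}$ lies in another set, then $\gamma_i\ge|B_i|+\omega-2$.

\noindent In particular, $\gamma(\cB)\le\min(\deg,\,\max_i|B_i|+1)$.
\end{theorem}

\begin{proof}
(i) The lower bound was noted above, and (\ref{local}) has $q^{|B_i|+1}$ terms.

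(ii) We use matrix multiplication as in clique counting \citep{NP85}.
Let $u,v$ be the two elements, and fix $x'=x_{B_i\setminus\{u,v\}}$.
No $g_j$ depends on both $x_u$ and $x_v$.
So their product factors as $A(z,x_u)A'(z,x_v)$, and the two factors cost $O(q^2)$ to form.
The sum of $A(z,x_u)\,g(x_u,x_v,x')\,A'(z,x_v)$ over $z,x_u,x_v$ takes one product of $q\times q$ matrices and $O(q^2)$ further operations.
There are $q^{|B_i|-2}$ values of $x'$.

(iii) By (T2), and because no other set contains $B_i$, there are distinct neighbors $j,j'$ with $B_i\cap B_j=B_i\setminus\{v\}$ and $B_i\cap B_{j'}=B_i\setminus\{u\}$.
Set the tables of the other neighbors to $1$, and write $x'=x_{B_i\setminus\{u,v\}}$.
Then
\[
 \frac{\partial\Phi_{i,q}}{\partial g(x_u,x_v,x')}=\sum_{z\in[q]}g_j(z,x_u,x')\,g_{j'}(z,x_v,x').
\]
These are the entries of $s=q^{|B_i|-2}$ products of $q\times q$ matrices in disjoint variables.
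By the Baur--Strassen theorem, their complexity is at most a constant times that of $\Phi_{i,q}$.
The tensor rank of a bilinear map is at most twice the number of multiplications needed to compute it \citep[Chapter 14]{BCS97}.
By the asymptotic sum inequality of \cite{Schonhage81}, the rank of $s$ independent products of $q\times q$ matrices is at least $sq^\omega$ for $q\ge2$.
This proves (iii).

For the last assertion, a covered set has $\delta_i\ge2$ and any other set has $\delta_i\ge1$.
In both cases $\gamma_i\le|B_i|+\delta_i-1$.
Now apply Theorem \ref{thm:optimal} and (\ref{deg}).
\end{proof}

\section{Illustrative examples}
\label{sec:examples}

\subsection{Three overlapping windows}

Take three windows such that all eight regions of their Venn diagram are nonempty, and merge the districts in each region.
The graph joining regions that share a window is chordal.
It has four maximal cliques of size four and one isolated vertex.
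The clique of the regions that lie in at least two windows must be adjacent in the tree to the other three cliques of size four.
So the recursion of \cite{KTH15} on these cliques has $\deg\ge6$.
For $N=147$, the total count in their spatial data, it takes at least $\binom{153}{6}>1.6\times10^{10}$ summations.
Theorem \ref{thm:recursive}, with $r=d=3$, takes $147$ updates of a table with $D=\binom{15}{3}=455$ entries.

\subsection{Temporal clustering}

For windows of at most $L$ consecutive time points, with $L\ge2$ and $n\ge L+2$, the cliques are $B_i=\{i,\ldots,i+L-1\}$, and $\deg=L+1$.
The first and last cliques are not covered.
Every other clique is covered, and satisfies both (ii) and (iii) of Theorem \ref{thm:local} with its two endpoints.
Hence
\[
 \gamma(\cB)=L+\omega-2 .
\]
For arbitrary $\chi_i$, this exponent is attained and no sequence of arithmetic circuits does better.
For the $p$-value and fixed $n$, Theorem \ref{thm:main} gives $\tO(N^{1/2})$ operations whatever $L$ is.

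\subsection{A map with nine districts}

The worked example of \cite{KTH15} has the cliques
\[
 \{2,4\},\ \{3,4\},\ \{4,5,6\},\ \{1,9\},\ \{5,6,9\},\ \{6,7,8,9\},
\]
and $\deg=5$.
The last clique is not covered, and the others have at most three elements.
Hence $\gamma(\cB)=4$.

For the $p$-value the exponent again drops to $1/2$, but the constant is large.
Here $d=6$, and a subproblem with $r=8$ has $D=\binom{62}{8}>3\times10^9$.
At the value $N=28$ of that example, the original recursion is much faster than Algorithm \ref{alg:main}.

\section{Summary and additional remarks}
\label{sec:summary}

For any fixed family of windows, the exact $p$-value of a scan statistic can be computed in $\tO(N^{1/2})$ arithmetic operations, or in $\tO(N)$ bit operations for fixed rational $p_V$.
This replaces the bound $O(N^{\deg})$.
For arbitrary functions, the exponent $\deg$ is replaced by the optimal one, $\max_i\gamma_i$.

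The two results suit different regimes.
Theorem \ref{thm:main} is exponential in $\min(n,M)$, necessarily so under ETH, and it helps when the count is large and the districts or windows are few.
It does not make maps with dozens of districts and windows tractable.
The recursion (\ref{message}) is polynomial in $n$ when the cliques are bounded.
We have not implemented either method.
The recurrences involve subtractions, and we make no claim about their stability in floating-point arithmetic.

Theorem \ref{thm:recursive} uses only that the $a_v$ are nonnegative integer vectors with $|a_v|\le d$.
It therefore applies to the distribution function of any sum of independent, identically distributed random vectors with finite support in $\Z_{\ge0}^r$.
The upper bounds of Section \ref{sec:arbitrary} use only the product form of the weights, so they also hold for the multivariate hypergeometric and Dirichlet-multinomial distributions.
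We have not extended Theorem \ref{thm:main} to those two distributions.
Nor have we evaluated $\gamma_i$ for all covered sets; in general, Theorem \ref{thm:local} only confines it to an interval of length at most one.

\end{document}
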